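\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\CondProb}[2]{\mathbb{P}\left[#1 \,\middle|\, #2\right]}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}
\title{How Many Examples Does a Tail Label Need?\\
A Threshold for Extreme Multi-Label Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In extreme multi-label classification (XMLC), most labels occur only a few times in the training dataset.
In this paper, we ask when such labels can be predicted with a recall that does not vanish as the number $L$ of labels grows.
We consider the worst case over equally frequent, noiseless labels, each linearly separable with margin $\gamma$ in the unit ball of any dimension, and learners that return a bounded number of labels on average.
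We show that there is a threshold.
For labels with $m \le 1/(8e\gamma^2) - 1/2$ examples, the worst-case recall of every learner tends to zero, even if the distribution of the feature vectors is known.
For $m > 1/(16\gamma^2)$, an efficient one-versus-rest method has a positive recall independent of $L$.
We solve two cases exactly.
For labels that occur once, with a known and finitely supported feature distribution, the critical margin is $1/(3\sqrt3)$.
For sparse binary data in which each label has a vocabulary, a training-free inverted-index rule attains the exact limiting minimax recall, provided that $m \ge 2$ and the separation parameter is below $(1-1/m)^m$.
Finally, at margin $1/23$, no fixed number of examples per label suffices for weighted votes whose weights ignore the label being scored, such as nearest-neighbor votes with any fixed similarity.
\end{abstract}

\section{Introduction}

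Tagging, search, and recommendation systems select a few labels out of hundreds of thousands.
This task is known as \emph{extreme multi-label classification} (XMLC).
Its datasets are large, but the data available for a typical label are not.
On five of the six benchmarks examined by \citet{Aoshima2018}, the median label occurs between two and seven times, and many labels occur once.

\citet{Aoshima2018} argued that, for such \emph{tail labels}, the training entries can take the place of trained one-versus-rest linear classifiers.
Their Sparse Weighted Nearest-Neighbor Method needs only an inverted index, and it was competitive on several benchmarks.
This raises three questions.
If an accurate linear classifier exists for each label, how many examples of a label are needed to predict it at all?
Can a method without training be optimal?
Is a nearest-neighbor vote such a method?

Classical theory says that of the order of $\gamma^{-2}$ examples per label are needed for a \emph{small error} at margin $\gamma$.
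It suggests a gradual decline below this point, because on the classical hard instances $m$ examples still give a recall of order $m\gamma^2$, whatever the number $L$ of labels.

In this paper, we show that the worst-case recall instead falls all the way to zero.
We consider equally frequent, noiseless labels and learners that return a bounded number of labels on average.
The dimension is unrestricted, and $L \to \infty$ with $m$ and $\gamma$ fixed.
\begin{itemize}
\item If $m \le 1/(8e\gamma^2) - 1/2$, then the worst-case recall on labels with $m$ examples tends to zero for every learner, even with unlimited unlabeled data (Theorem~\ref{thm:collapse}).
If $m > 1/(16\gamma^2)$, then separating the centroid of each label from its negative entries gives a recall independent of $L$ (Theorem~\ref{thm:centroid}).
The two leading constants differ by the factor $e/2 \approx 1.36$, and we do not close this gap.
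\item For labels that occur once, with a known feature distribution of finite support, the critical margin is exactly $1/(3\sqrt3)$ (Theorem~\ref{thm:once}).
\item In a model of sparse documents with label vocabularies, we determine the limiting minimax recall for $m \ge 2$ and separation $\eta < (1-1/m)^m$.
A training-free inverted-index rule attains it (Theorem~\ref{thm:vocabulary}).
\item Votes whose weights ignore the label being scored have no finite threshold at margin $1/23$ (Theorem~\ref{thm:votes}).
At this margin, $34$ examples suffice for the method of Theorem~\ref{thm:centroid}.
\end{itemize}

The rest of this paper is arranged as follows.
Section~\ref{sec:previous} reviews earlier results.
Section~\ref{sec:method} gives the formulation, the constructions, and the theorems.
Section~\ref{sec:values} evaluates the thresholds at the label counts of the benchmarks, and Section~\ref{sec:conclusion} lists the remaining problems.

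\section{Previous Works}\label{sec:previous}
In this section, we review what is known about learning from few examples per label, and we name the sources of our tools.

One-versus-rest linear classifiers such as DiSMEC \citep{Babbar2017} and PPDSparse \citep{Yen2017} are standard methods for XMLC.
Margin bounds (see \citet{Mohri2012}) guarantee a small error once each label has a large multiple of $\gamma^{-2}$ examples.
The usual converse is a shattering argument \citep{Ehrenfeucht1989}, in which a label consists of $k \approx 1/(4\gamma^2)$ orthogonal entries.
On that instance, a lookup table has recall $1-(1-1/k)^m$.
Hence, it cannot show that the recall vanishes as $L$ grows.

\citet{Bleakley2026} study when one example per class suffices to beat the chance level $1/L$.
We ask for the stronger property that the accuracy does not vanish with $L$.
When the classes are drawn at random, accuracy collapses once $\log L$ exceeds a capacity \citep{Willems2003}, and Gaussian mixtures of this kind suggest the order $\gamma^{-2}$.
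However, the components of a Gaussian mixture can be identified from unlabeled data, and results for one model give no distribution-free guarantee.
We know of no earlier result that locates the worst-case threshold, or that proves a collapse at a fixed margin with a known feature distribution.

Estimators that are linear in the labels can be suboptimal for the squared loss \citep{Hayakawa2020}.
Least-squares classification can also mask a class \citep[Section 4.2]{Hastie2009}.
Theorem~\ref{thm:votes} concerns the returned labels, covers all weights, and keeps the margin fixed.

Our hard instance is built on replicated secret sharing \citep{Ito1987}.
Its features are modeled on constant-cost randomized tests for small Hamming distance (see \citet{Hambardzumyan2023}).
Summarizing the positive examples by their mean appears in \citet{Owen2007}, and \citet{Daniely2019} learn large-margin halfspaces from a mean and unlabeled data.
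We combine this idea with the convex-hull view of support vector machines \citep{Bennett2000}.
Our inverted-index rule is a tolerant form of the closure algorithm \citep{Helmbold1990}, and its analysis is a missing-mass bound \citep{Berend2012}.
A density theorem was used for a superlinear lower bound on $\epsilon$-nets by \citet{Alon2012}, and we use one in a similar spirit.

\section{Method}\label{sec:method}
In this section, we first formulate the problem and construct labels that cannot be predicted.
Then, we give three methods that succeed above their respective thresholds.
Finally, we turn to nearest-neighbor methods.
Proofs that are omitted here are in Appendix~\ref{sec:proofs}.

\subsection{Mathematical Formulation of the Tail-Label Problem}
Let $[k] := \{1,\ldots,k\}$.
A \emph{problem} consists of a distribution $Q$ on the unit ball of $\mathbb{R}^d$, where $d$ is arbitrary, and sets $P_1,\ldots,P_L$ with $L \ge 2$ and $Q(P_l) = 1/L$.
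The entry $\bm{x}$ has the label $l$ if $\bm{x} \in P_l$.
Thus, an entry has one label on average.
For $\gamma \in (0,1/2]$, the problem is \emph{$\gamma$-separable} if there are unit vectors $\bm{w}_l$ and thresholds $\theta_l$ such that, on the support of $Q$,
\begin{align*}
\ip{\bm{w}_l}{\bm{x}} \ge \theta_l + \gamma \quad (\bm{x} \in P_l), \qquad
\ip{\bm{w}_l}{\bm{x}} \le \theta_l - \gamma \quad (\bm{x} \notin P_l).
\end{align*}

Fix an integer $m \ge 1$.
The training dataset $\mathcal{D}$ consists of $n := mL$ independent entries $\bm{X}_i \sim Q$ with all their labels $y_{il} := \mathbf{1}[\bm{X}_i \in P_l]$.
The label $l$ occurs $N_l := \sum_i y_{il}$ times.
The probability $b_L := \Prob{N_l = m}$ converges to $e^{-m}m^m/m! > 0$ as $L \to \infty$.

A \emph{learner}, which may be randomized, takes $\mathcal{D}$ and an independent test entry $\bm{X} \sim Q$, and returns a set $\hat{Y} \subseteq [L]$.
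It has \emph{budget} $K$ if $\mathbb{E}|\hat{Y}| \le K$ on every problem under consideration.
Returning the top $K$ labels of a ranking is one example.
The learner is \emph{informed} if it is also given $Q$.
Its recall on the labels that occur $m$ times is
\begin{align*}
R_m := \frac1L\sum_{l=1}^L \CondProb{l \in \hat{Y}}{\bm{X} \in P_l,\ N_l = m}
 = \frac{1}{b_L}\sum_{l=1}^L \Prob{\bm{X} \in P_l,\ l \in \hat{Y},\ N_l = m}.
\end{align*}
For a top-$K$ learner, these labels contribute $b_LR_m/K$ to the expected Precision@$K$.

\subsection{Labels Hidden by Secret Sharing}\label{sec:sharing}
We need labels for which $m$ examples leave almost all other positive entries unpredictable, although the margin is fixed.

Take integers $M > m$ and $q \ge 2$.
A \emph{secret} is a vector $\xi = (\xi_S)$ with one coordinate $\xi_S \in [q]$ for each $m$-element subset $S \subseteq [M]$.
For $i \in [M]$, its \emph{share of type $i$} is the pair $(i, (\xi_S)_{S \not\ni i})$.
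There are $Mq^B$ possible shares, where $B := \binom{M-1}{m}$.
Let $P(\xi)$ be the set of the $M$ shares of $\xi$.
Changing $\xi_S$ preserves the shares whose types are in $S$, and it changes every other share.

Next, we turn shares into documents.
Fix a rational $\rho \in (0,1)$, and let $M$ be large with $\rho M$ an integer.
For each $T \subseteq [M]$ of size $\rho M$, the secret defines the \emph{word}
\begin{align*}
\left(T,\ (\xi_S)_{S \cap T = \emptyset}\right).
\end{align*}
Let $V(\xi)$ be the set of these words.
If $i \in T$, then this word is determined by the share of type $i$.
We represent that share by its $s_0 := \binom{M-1}{\rho M-1}$ words with $i \in T$.

\begin{lemma}[Separation of Shares]\label{lem:separation}
We have $|V(\xi)| = s_0/\rho$, and every share in $P(\xi)$ has all its words in $V(\xi)$.
Every other share has at least $\eta_M s_0$ words outside $V(\xi)$, where $\eta_M$ does not depend on $q$ and tends to $(1-\rho)^m$ as $M \to \infty$.
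Hence, if shares are encoded as normalized indicator vectors, then $P(\xi)$ is separated from all other shares with margin $\sqrt{\rho}\,\eta_M/2$.
\end{lemma}

\begin{proof}
The first two claims follow from the definitions.
A share of type $i$ outside $P(\xi)$ disagrees with $\xi$ at some $S \not\ni i$.
All its words with $T \cap S = \emptyset$ then lie outside $V(\xi)$, and their proportion is
\begin{align*}
\eta_M := \prod_{j=0}^{m-1}\frac{M-\rho M-j}{M-1-j} \to (1-\rho)^m.
\end{align*}
The normalized indicator of $V(\xi)$ has inner product $\sqrt\rho$ with the shares in $P(\xi)$, and at most $\sqrt\rho\,(1-\eta_M)$ with the others.
\end{proof}

The margin does not depend on $q$, whereas the uncertainty left by $m$ examples grows with $q$:

\begin{lemma}[Hiding]\label{lem:hiding}
Fix $m$, $M$, and $K$.
Suppose that $Q$ gives mass $1/(ML)$ to every share.
Let $P_l = P(\xi^l)$ for $l$ in a set $H \subseteq [L]$, where the secrets $\xi^l$ are independent and uniform, and let the other labels be fixed.
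Then every informed learner with budget $K$ satisfies
\begin{align*}
\sum_{l \in H}\Prob{\bm{X} \in P_l,\ l \in \hat{Y},\ N_l \le m} \le \frac{m}{M} + O(q^{-1/2}).
\end{align*}
The probability includes the secrets, and the implied constant depends only on $m$, $M$, and $K$.
\end{lemma}

The limiting margin in Lemma~\ref{lem:separation} is largest at $\rho = 1/(2m+1)$, where it equals
\begin{align*}
\gamma_m := \frac{1}{2\sqrt{2m+1}}\left(1-\frac{1}{2m+1}\right)^m > \frac{1}{2\sqrt{e(2m+1)}}.
\end{align*}

\begin{theorem}[Collapse]\label{thm:collapse}
Fix $m, K \ge 1$, $\epsilon > 0$, and $\gamma < \gamma_m$.
The last condition holds if $m \le 1/(8e\gamma^2)-1/2$.
For every sufficiently large $L$, there is a finitely supported $Q$ such that every informed learner with budget $K$ has $R_m \le \epsilon$ on some $\gamma$-separable problem with feature distribution $Q$.
\end{theorem}

The collapse is not caused by overlapping labels or by conditioning on $N_l$.
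It also occurs in ordinary multi-class classification, where we prove it for learners that are not given $Q$.

\begin{proposition}[Single-Label Collapse]\label{prop:single}
Fix $m, K \ge 1$, $\epsilon > 0$, and $\gamma < \gamma_m$, and let $L$ be sufficiently large.
Consider any learner that receives exactly $m$ independent examples from each of $L$ classes and returns $K$ labels.
There is a $\gamma$-separable problem with disjoint classes on which it returns the correct label with probability at most $\epsilon$.
\end{proposition}

\subsection{Centroid-Versus-Rest Method}
Suppose that $m > 1/(16\gamma^2)$, so that
\begin{align*}
g := 2\gamma - \frac{1}{2\sqrt m} > 0.
\end{align*}
For each label $l$ with $N_l = m$, let $\hat{\bm{\mu}}_l$ be the mean of its positive training entries.
Let $\bm{p}_l$ be the point nearest to $\hat{\bm{\mu}}_l$ in the convex hull of its negative training entries.
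Finding $\bm{p}_l$ is a convex quadratic program.
The label is \emph{accepted} at $\bm{x}$ if
\begin{align*}
\ip{\hat{\bm{\mu}}_l-\bm{p}_l}{\bm{x}-\bm{p}_l} > \gamma g.
\end{align*}
To meet the budget, each accepted label is returned with probability $g/(258\gamma)$.
This method does not use $Q$.

\begin{theorem}[Recall above the Threshold]\label{thm:centroid}
Let $m > 1/(16\gamma^2)$.
On every $\gamma$-separable problem, the Centroid-Versus-Rest Method has budget $1$ and
\begin{align*}
R_m \ge \frac{g^2}{516\gamma}.
\end{align*}
\end{theorem}

If every entry has exactly one label, then this gives a bound on Precision@$1$.
The set $\hat{Y}$ contains the correct label with probability $b_LR_m$.
By the Cauchy--Schwarz inequality, a uniformly random element of $\hat{Y}$ is correct with probability at least $(b_LR_m)^2$.

\subsection{Labels That Occur Once}
For $m=1$ and informed learners, the construction of Subsection~\ref{sec:sharing} has the largest possible margin.

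\begin{theorem}[Critical Margin for One Example]\label{thm:once}
Let $m = 1$, let $Q$ have finite support, and let $\gamma > \gamma_1 = 1/(3\sqrt3)$.
There is an informed learner with budget $1$ such that $R_1 \ge \gamma-\gamma_1$ on every $\gamma$-separable problem with feature distribution $Q$.
\end{theorem}

By Theorem~\ref{thm:collapse}, no positive bound independent of $L$ holds for $\gamma < \gamma_1$.
The learner in Theorem~\ref{thm:once} comes from the minimax theorem, and we do not claim that it is efficient.

\subsection{Sparsity Exploited by the Vocabulary Method}
We now consider sparse binary data.
For $r \ge 1$ and $\eta \in (0,1]$, an \emph{$(r,\eta)$-vocabulary problem} is a problem with the following properties for some integer $s$:
\begin{itemize}
\item Every entry is a set of $s$ words, encoded as a normalized indicator vector.
\item Each label has a vocabulary $V_l$, and the average of $|V_l|$ over the labels is at most $rs$.
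\item Entries in $P_l$ are subsets of $V_l$, and every other entry has at least $\eta s$ words outside $V_l$.
\end{itemize}
Thus, the labels are given by a one-versus-rest linear classifier with at most $rsL$ non-zero weights.

Let $\hat{V}_l$ be the union of the training entries that have the label $l$.
The \emph{Vocabulary Method} returns $l$ if fewer than $\eta s$ words of the test entry lie outside $\hat{V}_l$.
It needs only an index from words to labels, which is built in one pass over the data.
Let
\begin{align*}
c_m := \max_{0 \le p \le 1}p(1-p)^{m-1} = \frac1m\left(1-\frac1m\right)^{m-1}.
\end{align*}

\begin{theorem}[Exact Minimax Recall]\label{thm:vocabulary}
Let $R^* := \max\{0,\ 1-c_m(r-1)/\eta\}$.

(i) On every $(r,\eta)$-vocabulary problem, the Vocabulary Method returns no wrong label, has budget $1$, and satisfies $R_m \ge R^*$.

(ii) Let $m \ge 2$, $\eta < (1-1/m)^m$, $K \ge 1$, and $\epsilon > 0$.
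For every sufficiently large $L$, there is a $Q$ such that every informed learner with budget $K$ has $R_m \le R^*+\epsilon$ on some $(r,\eta)$-vocabulary problem with feature distribution $Q$.
\end{theorem}

The condition on $\eta$ holds for all $m \ge 2$ if $\eta < 1/4$.
In the range of part (ii), the limiting worst-case recall cannot be improved by training, by unlabeled data, or by a larger constant budget.
It is zero exactly when $c_m(r-1) \ge \eta$.

\subsection{Relationships to Nearest-Neighbor Methods}
The Vocabulary Method takes the union of the examples of a label before comparing them with the test entry.
Nearest-neighbor methods compare each example separately and add the results.

We call a learner a \emph{voting rule} if it returns the label $l$ exactly when
\begin{align*}
\sum_{i=1}^n W_{il}\,y_{il} \ge \tau_l.
\end{align*}
The real numbers $W_{il}$ and $\tau_l$ may depend on $Q$, the test entry, all training feature vectors, the training values of all \emph{other} labels, and internal randomness.
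They may not depend on $y_{1l},\ldots,y_{nl}$.

Returning the $K$ largest votes under label-independent weights is a voting rule, if ties are broken by label ID or at random.
Indeed, the votes of the other labels determine $\tau_l$.
A strict inequality can be made non-strict because a vote takes finitely many values.
Therefore, with hyper-parameters fixed in advance, the definition includes the method of \citet{Aoshima2018}, its variants with any other similarity, and kernel ridge regression with any kernel.

\begin{theorem}[No Finite Threshold for Votes]\label{thm:votes}
Fix any $m, K \ge 1$ and $\epsilon > 0$.
For every sufficiently large $L$, there is a finitely supported $Q$ such that every voting rule with budget $K$ satisfies
\begin{align*}
\sum_{l=1}^L\Prob{\bm{X} \in P_l,\ l \in \hat{Y}} \le \epsilon
\end{align*}
on some $(1/23)$-separable problem with feature distribution $Q$.
\end{theorem}

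This bound counts all labels, however often they occur in $\mathcal{D}$.
Hence, at a fixed margin, voting rules need a number of training entries superlinear in $L$ to guarantee any constant Precision@$K$.
The proof uses the multidimensional Szemer\'edi theorem and gives no useful rate.

\section{Numerical Values}\label{sec:values}
In this section, we evaluate the bounds at the median label counts reported by \citet[Table 2]{Aoshima2018}.
Table~\ref{tbl:values} lists the results.
They are values of the formulas in Theorems~\ref{thm:collapse} and \ref{thm:centroid}.
We have not run experiments or measured the margins of these datasets, whose labels are neither noiseless nor equally frequent.

\begin{table}[ht]
\caption{Bounds on the critical margin at the median label counts of six datasets}\label{tbl:values}
\begin{center}
\begin{tabular}{l|r|rr}
\hline
Name & $m$ & Collapse if $\gamma \le$ & Positive recall if $\gamma \ge$ \\
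\hline\hline
Wiki10-31K     & 2  & 0.143 & 0.177 \\
Amazon-670K    & 3  & 0.119 & 0.145 \\
WikiLSHTC-325K & 5  & 0.093 & 0.112 \\
Delicious-200K & 6  & 0.085 & 0.103 \\
Amazon-3M      & 7  & 0.079 & 0.095 \\
AmazonCat-13K  & 28 & 0.040 & 0.048 \\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:conclusion}
In this paper, we showed that worst-case prediction of separable, equally frequent tail labels has a threshold between $1/(8e\gamma^2)-1/2$ and $1/(16\gamma^2)$ examples.
Both bounds hold whether or not the feature distribution is known.
We found the exact threshold for informed learners with one example, and the exact minimax recall in a range of the vocabulary model.
There, an inverted index without training is optimal.
In contrast, additive votes can fail at a fixed margin for every fixed number of examples per label.

Two problems remain.
The first is to close the gap between $\gamma_m$ and $1/(4\sqrt m)$ for $m \ge 2$.
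The second is to find the rate of the collapse, because our constructions need very large $L$ and long documents.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
An \emph{$S$-line} is a set of $q$ secrets that differ only in the coordinate $S$.
Given the training feature vectors, call a secret $\xi$ \emph{flexible} if, for every $S$, at least $\sqrt q$ secrets $\xi' \ne \xi$ on its $S$-line have no training entry in $P(\xi')\setminus P(\xi)$.

Fix $\xi$ and $S$.
The $q-1$ sets $P(\xi')\setminus P(\xi)$ are disjoint, and each has mass $p := (M-m)/(ML) \le 1/L$.
Each avoids the training entries with probability $(1-p)^{mL} \ge 4^{-m}$.
These events are pairwise negatively correlated, because $(1-2p)^n \le (1-p)^{2n}$.
Thus, the number of them that occur has mean at least $(q-1)4^{-m}$ and variance at most $q$.
By the Chebyshev inequality and a union bound over $S$, a fixed secret is flexible with probability $1-O(1/q)$.
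The same holds for $\xi^l$, which is independent of the feature vectors.

If $N_l \le m$, then use $\mathcal{D}$ to choose an $m$-element set $S_l$ containing the types of all positive training entries of $l$.
We split the event $\{\bm{X} \in P_l,\ l \in \hat{Y},\ N_l \le m\}$ into three cases.

(a) The type of $\bm{X}$ is in $S_l$.
Only $m$ shares of $P_l$ qualify, so this case has probability at most $m/(ML)$.

(b) The secret $\xi^l$ is not flexible.
Since $\bm{X}$ is independent of the secrets and of $\mathcal{D}$, this case has probability $O(1/q)/L$.

(c) The type of $\bm{X}$ is outside $S_l$, and $\xi^l$ is flexible.
Given $\mathcal{D}$, the secret $\xi^l$ is uniform on the secrets consistent with $y_{1l},\ldots,y_{nl}$.
Suppose that an $S_l$-line contains a consistent flexible secret $\xi$.
For every $\xi'$ on this line, $P(\xi')$ contains all positive training entries, because their types are in $S_l$.
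For at least $\sqrt q$ of them, $P(\xi')$ contains no other training entry.
Thus, the line contains at least $\sqrt q$ consistent secrets.
A fixed share $\bm{x}$ of type outside $S_l$ belongs to $P(\xi')$ for at most one $\xi'$ on the line.
Summing over the lines gives
\begin{align*}
\CondProb{\bm{x} \in P_l,\ \xi^l \text{ is flexible}}{\mathcal{D}} \le q^{-1/2}.
\end{align*}
Given $\mathcal{D}$, the pair $(\bm{X},\hat{Y})$ is independent of $\xi^l$.
Hence, this case has probability at most $q^{-1/2}\,\mathbb{P}[l \in \hat{Y}]$.

Summing the three bounds over $l \in H$ gives $m/M + O(1/q) + Kq^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Let $\rho := 1/(2m+1)$.
Choose a multiple $M$ of $2m+1$ so large that $\sqrt\rho\,\eta_M/2 \ge \gamma$ and $m/M < \epsilon\lim_L b_L$.
Let $q := \lfloor L^{1/B}\rfloor$.
Give every share mass $1/(ML)$, and put the remaining mass $1-q^B/L$ on the zero vector, which has no label.

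By Lemma~\ref{lem:separation} and its proof, every choice of $L$ secrets defines a $\gamma$-separable problem.
We have $q \to \infty$ as $L \to \infty$.
Thus, by Lemma~\ref{lem:hiding} with $H = [L]$, the average of $R_m$ over the secrets is at most $\epsilon$ for large $L$.
Some choice of secrets is no larger than the average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
Take $\rho$ and a large $M$ as in the preceding proof.
Let $q$ be the least integer with $q^B \ge M^2L$.
For large $L$, we have $q^B \le 2M^2L$.

Given $L-1$ secrets, call a secret \emph{blocked} if it has a share in common with one of them, and \emph{free} otherwise.
The blocked proportion is at most $LMq^{-B} \le 1/M$.
Hence, there are tuples $(\xi^1,\ldots,\xi^L)$ with disjoint sets $P(\xi^l)$, and we draw one uniformly.
Let class $l$ be uniform on $P(\xi^l)$.
This problem is $\gamma$-separable.

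The types of the training examples are independent of the secrets.
From these types, choose an $m$-element set $S_l$ containing those observed for class $l$.
Relative to the other secrets, call $\xi^l$ \emph{good} if its $S_l$-line has at least $q/2$ free secrets.
On the remaining lines, the free secrets are fewer than the blocked ones.
Since $\xi^l$ is conditionally uniform on the free secrets, it fails to be good with probability at most $1/(M-1)$.

All secrets on an $S_l$-line produce the same examples of class $l$.
Therefore, for each share $\bm{x}$ of type outside $S_l$, the conditional probability that $\bm{x} \in P(\xi^l)$ and $\xi^l$ is good is at most $2/q$.
This holds given $\mathcal{D}$ and the other secrets, and hence also given $\mathcal{D}$ alone.
The learner returns $K$ labels at each of the $Mq^B$ shares, so its accuracy is at most
\begin{align*}
\frac mM + \frac1{M-1} + \frac{1}{ML}\cdot Mq^BK\cdot\frac2q
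\le \frac mM + \frac1{M-1} + \frac{4KM^2}{q}.
\end{align*}
Taking $M$ and then $L$ large, and averaging over the secrets, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centroid}]
Fix a label, omit its ID, and condition on $N_l = m$.
The positive and negative training entries are then independent samples from $Q$ conditioned on $P$ and on its complement.
Let $t := \gamma g$.

First, we bound the acceptance probability of a positive entry.
Let $\bm{\mu}$ be the population mean of the positive entries, so that $\mathbb{E}\|\hat{\bm{\mu}}-\bm{\mu}\| \le 1/\sqrt m$.
Given $\mathcal{D}$, let $h$ be the probability that the label is accepted at a new positive entry.
If $h < 1$, then let $\bm{\mu}'$ be the mean of the positive entries at which it is rejected.
We have $\|\bm{\mu}'-\bm{\mu}\| \le 2h$.

The point $(\hat{\bm{\mu}}+\bm{\mu}')/2$ is an average of positive entries, and $\bm{p}$ is an average of negative entries.
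By separability, their distance is at least $2\gamma$.
Therefore,
\begin{align*}
t \ge \ip{\hat{\bm{\mu}}-\bm{p}}{\bm{\mu}'-\bm{p}}
&= \left\|\frac{\hat{\bm{\mu}}+\bm{\mu}'}{2}-\bm{p}\right\|^2 - \frac{\|\hat{\bm{\mu}}-\bm{\mu}'\|^2}{4} \\
&\ge 4\gamma^2 - \left(\frac{\|\hat{\bm{\mu}}-\bm{\mu}\|}{2}+h\right)^2.
\end{align*}
Since $g \le 2\gamma$, we have $\sqrt{4\gamma^2-t} \ge 2\gamma-g/2$.
Thus,
\begin{align*}
h \ge 2\gamma-\frac g2-\frac{\|\hat{\bm{\mu}}-\bm{\mu}\|}{2}.
\end{align*}
This also holds if $h=1$, because $\gamma \le 1/2$.
Taking the expectation gives $\E{h} \ge g/2$.

Next, we bound the acceptance probability of a negative entry by a leave-one-out argument.
Fix $\hat{\bm{\mu}}$, and let $\bm{z}_1,\ldots,\bm{z}_{n-m+1}$ be the negative training entries together with a new negative entry.
Let $\bar{\bm{p}} = \sum_j\alpha_j\bm{z}_j$ be the projection of $\hat{\bm{\mu}}$ onto their convex hull, where $\alpha_j \ge 0$ and $\sum_j\alpha_j = 1$.
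Let $\bm{p}^j$ be the projection when $\bm{z}_j$ is omitted, and let
\begin{align*}
u_j := \ip{\hat{\bm{\mu}}-\bm{p}^j}{\bm{z}_j-\bm{p}^j} \le 4.
\end{align*}
The projection satisfies $\ip{\hat{\bm{\mu}}-\bm{p}^j}{\bm{z}_k-\bm{p}^j} \le 0$ for $k \ne j$.
Hence,
\begin{align*}
\|\hat{\bm{\mu}}-\bm{p}^j\|^2-\|\hat{\bm{\mu}}-\bar{\bm{p}}\|^2
\le 2\ip{\hat{\bm{\mu}}-\bm{p}^j}{\bar{\bm{p}}-\bm{p}^j} \le 2\alpha_ju_j.
\end{align*}
If $u_j > 0$, then $\bm{p}^j+(u_j/4)(\bm{z}_j-\bm{p}^j)$ lies in the full convex hull.
Since $\|\bm{z}_j-\bm{p}^j\| \le 2$, this point shows that the left side is at least $u_j^2/4$.
Thus, $u_j > t$ implies $\alpha_j > t/8$, which happens for at most $8/t$ indices.
By exchangeability, the label is accepted at a new negative entry with probability at most
\begin{align*}
\frac{8}{t(n-m+1)} \le \frac{16}{tmL}.
\end{align*}

An entry has one correct label on average, and $1/m < 16\gamma^2$.
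Therefore, the expected number of accepted labels is at most
\begin{align*}
1+\frac{16}{\gamma gm} \le \frac{2\gamma}{g}+\frac{256\gamma}{g} = \frac{258\gamma}{g}.
\end{align*}
Returning each with probability $g/(258\gamma)$ gives budget $1$ and $R_m \ge g^2/(516\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:once}]
Let $\mathcal{F}$ be the finite family of subsets of the support of $Q$ that have mass $1/L$ and margin $\gamma$.
For each $P \in \mathcal{F}$, fix a separating pair $(\bm{w}(P),\theta(P))$.

Consider the following finite game.
The adversary chooses $P \in \mathcal{F}$.
The learner sees $\bm{Z} \sim Q(\cdot\,|\,P)$ and chooses $P' \in \mathcal{F}$.
It wins if an independent $\bm{Z}' \sim Q(\cdot\,|\,P)$ lies in $P'$.
Apply a strategy for this game to each label that occurs once, and return the label on $P'$.
This learner has budget $1$, and its recall is at least the worst-case winning probability.
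By the minimax theorem, it is sufficient to win with probability at least $\gamma-\gamma_1$ against each prior on $P$.

Given a prior, draw $P'$ from the posterior distribution of $P$ given $\bm{Z}$, and let $h$ be the winning probability.
Then $P'$ has the same distribution as $P$.
Define the operator $(Af)(P) := \mathbb{E}[f(\bm{Z})\,|\,P]$ between the $L_2$ spaces of $\bm{Z}$ and $P$.
It is a contraction, and its adjoint $A^*$ is conditional expectation given $\bm{Z}$.
Let $\iota(\bm{z}) := \bm{z}$, and let the operators act on each coordinate.
Since $\bm{Z}', P, \bm{Z}, P'$ form a Markov chain,
\begin{align*}
\mathbb{E}\ip{\bm{w}(P)}{\bm{Z}} - \mathbb{E}\ip{\bm{w}(P')}{\bm{Z}'}
= \ip{\bm{w}}{(A-AA^*A)\iota}_{L_2}
\le \max_{0\le\sigma\le1}(\sigma-\sigma^3) = 2\gamma_1.
\end{align*}
Here, we used the singular value decomposition of $A$ and $\|\bm{w}\|_{L_2}, \|\iota\|_{L_2} \le 1$.

On the other hand, $\ip{\bm{w}(P)}{\bm{Z}}-\theta(P) \ge \gamma$.
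The quantity $\ip{\bm{w}(P')}{\bm{Z}'}-\theta(P')$ is at most $-\gamma$ if $\bm{Z}' \notin P'$.
It is always at most $2-\gamma$, because the existence of a negative entry implies $\theta(P') \ge \gamma-1$.
Since $\E{\theta(P)} = \E{\theta(P')}$, the left side of the display is at least $2\gamma-2h$.
Hence, $h \ge \gamma-\gamma_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vocabulary}]
(i) Since $\hat{V}_l \subseteq V_l$, no wrong label is returned, and the budget is $1$.
Let $p_v$ be the probability that a positive entry of $l$ contains the word $v$, so that $\sum_{v \in V_l}p_v = s$.
Given $N_l = m$, the expected number of words of a new positive entry outside $\hat{V}_l$ is
\begin{align*}
\sum_{v \in V_l}p_v(1-p_v)^m \le c_m\sum_{v \in V_l}(1-p_v) = c_m(|V_l|-s).
\end{align*}
By the Markov inequality, the label is missed with probability at most $c_m(|V_l|-s)/(\eta s)$.
Averaging over $l$ proves (i).

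(ii) The case $r = 1$ is trivial.
Otherwise, fix $f \in (0, 1-R^*)$ with $1-f \le R^*+\epsilon/2$.
Use the shares of Subsection~\ref{sec:sharing} with $\rho := 1/m$.
For large $M$, we have $\eta_M > \eta$, so $s := \lfloor \eta_Ms_0/\eta\rfloor \ge s_0$.
Add the same $s-s_0$ new words to every share and to every $V(\xi)$.
A share outside $P(\xi)$ then has at least $\eta s$ words outside $V(\xi)$.
Furthermore, as $M \to \infty$,
\begin{align*}
\frac{|V(\xi)|-s}{s} = \frac{(m-1)s_0}{s} \to \frac{(m-1)\eta}{(1-1/m)^m} = \frac{\eta}{c_m}.
\end{align*}
Since $f\eta/c_m < r-1$, we can fix $M$ so large that $f(|V(\xi)|-s) \le (r-1)s$ and $m/M < (\epsilon/2)\lim_L b_L$.

Let $H$ consist of $\lfloor fL\rfloor$ labels with independent uniform secrets, where $q := \lfloor|H|^{1/B}\rfloor$.
Give every share mass $1/(ML)$.
Each label outside $H$ consists of one entry of mass $1/L$ with $s$ new words, and these words form its vocabulary.
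The total mass so far is at most $1$.
Put the rest on an unlabeled entry with $s$ further new words.

Every choice of secrets defines an $(r,\eta)$-vocabulary problem.
By Lemma~\ref{lem:hiding}, the average of $R_m$ over the secrets is at most
\begin{align*}
\frac{L-|H|}{L} + \frac{m/M+O(q^{-1/2})}{b_L},
\end{align*}
which is at most $R^*+\epsilon$ for large $L$.
\end{proof}

For Theorem~\ref{thm:votes}, we use the following case of the multidimensional Szemer\'edi theorem \citep{Furstenberg1978}.
For every $M$ and $\alpha > 0$, there is an integer $J$ such that every subset of $[J]^M$ of density at least $\alpha$ contains $\{u, u+te_1,\ldots,u+te_M\}$ for some $u$ and some integer $t \ge 1$.
Here, $e_1,\ldots,e_M$ are the standard basis vectors.
The averaging argument of \citet{Varnavides1959} gives a counting version.

\begin{lemma}[Many Corners]\label{lem:corners}
For every $M$ and $\alpha > 0$, there is $c(\alpha,M) > 0$ with the following property.
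Let $q$ be a sufficiently large prime, and let $A \subseteq \mathbb{F}_q^M$ have density at least $\alpha$.
If $v \in \mathbb{F}_q^M$ and $\beta \in \mathbb{F}_q\setminus\{0\}$ are independent and uniform, then
\begin{align*}
\Prob{v+\beta e_k \in A \text{ for all } k \in [M]} \ge c(\alpha,M).
\end{align*}
\end{lemma}

\begin{proof}
Take $J$ for the density $\alpha/2$, and let $q > J$.
The set $\{u \in [J]^M : v+\beta u \in A\}$ has expected density at least $\alpha$.
Thus, it has density at least $\alpha/2$ with probability at least $\alpha/2$.
In that case, it contains the configuration of one of at most $J^{M+1}$ pairs $(u,t)$.
For each fixed pair, $(v+\beta u,\beta t)$ has the same distribution as $(v,\beta)$.
Hence, we can take $c(\alpha,M) := \alpha/(2J^{M+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:votes}]
Fix $M \ge 4m$ and $\delta \in (0,1)$ with $2m/M+(K+2)\delta \le \epsilon$.
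By the prime number theorem, for large $L$ there is a prime $q$ with $ML/2 \le q^{M^2} \le ML$.
Let $\mathcal{X}$ be the set of $M\times M$ matrices over $\mathbb{F}_q$.
Give each matrix mass $1/(ML)$, and put the rest on an unlabeled entry whose feature vector is zero.
Note that
\begin{align}\label{eq:seen}
n/|\mathcal{X}| \le 2m/M \le 1/2.
\end{align}

\emph{Labels and margin.}
For $C \in \mathcal{X}$ and a non-zero $a \in \mathbb{F}_q^M$, call $\{C+e_ka^\top : k \in [M]\}$ a \emph{row set} and $\{C+ae_k^\top : k \in [M]\}$ a \emph{column set}.
Each has mass $1/L$.

Let $\phi_1(x)$ be the normalized indicator of the $2^M$ words $(U,\text{the rows of $x$ indexed by $U$})$, $U \subseteq [M]$.
Then $\ip{\phi_1(x)}{\phi_1(x')} = 2^{-j}$ if $x$ and $x'$ differ in exactly $j$ rows.
Let $\phi_2(x)$ be the one-hot encoding of the sum of the rows of $x$.
The feature vector of $x$ is the unit vector
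\begin{align*}
\tfrac12\left(\phi_1(x),\ \phi_2(x),\ \phi_1(x^\top),\ \phi_2(x^\top)\right).
\end{align*}
For the row set of $(C,a)$, consider the score
\begin{align*}
\ip{\phi_1(x)}{\phi_1(C)}+\ip{\phi_2(x)}{\phi_2(C+e_1a^\top)}.
\end{align*}
It equals $3/2$ on the set.
Outside the set, either the second term is zero or $x$ differs from $C$ in at least two rows, so the score is at most $5/4$.
This score is $2\sqrt2$ times the inner product of the feature vector with a unit vector.
Hence, the margin is at least $1/(16\sqrt2) > 1/23$.
By transposition, the same holds for column sets.

Let $\mu$ be the distribution of the row set with uniform $C$ and uniform $a \ne 0$.
Let $\nu$ be the distribution of the column set with uniform $C$ and $a = \beta(e_j-e_i)$, where $\beta \ne 0$ and the ordered pair $i \ne j$ are uniform.
Under both distributions, each matrix is covered with probability $p := M/|\mathcal{X}|$.
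We draw the labels independently from $\pi := (1-\delta)\mu+\delta\nu$.

\emph{Column sets collect large votes.}
Let $\omega:\mathcal{X}\to\mathbb{R}$ have at most $n$ non-zero values, and write $\omega(P) := \sum_{z \in P}\omega(z)$.
Let $x$ satisfy $\omega(x) = 0$.
We claim that, once $q$ is sufficiently large in terms of $M$ and $\delta$, every $\tau$ satisfies
\begin{align}\label{eq:mask}
\mu\left(\omega(P) \ge \tau \mid x \in P\right) \ge \delta
\quad\Longrightarrow\quad
\nu\left(\omega(P) \ge \tau\right) \ge p/\delta^2.
\end{align}

First, let $\tau > 0$.
Given $x \in P$, the row set is $\{x+(e_j-e_i)a^\top : j \in [M]\}$, where $i$ and $a \ne 0$ are independent and uniform.
If $\omega(P) \ge \tau$, then one of its elements with $j \ne i$ has weight at least $\tau/M$.
By averaging, there is a pair $i \ne j$ for which
\begin{align*}
A := \left\{a \in \mathbb{F}_q^M : \omega\left(x+(e_j-e_i)a^\top\right) \ge \tau/M\right\}
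\end{align*}
has density at least $\delta/(2M)$.
Under $\nu$, with probability at least $M^{-2}q^M/|\mathcal{X}|$, this pair is selected and $C = x+(e_j-e_i)v^\top$ for some $v$.
Given this event, $v$ is uniform, and the column set is
\begin{align*}
\left\{x+(e_j-e_i)(v+\beta e_k)^\top : k \in [M]\right\}.
\end{align*}
Its weight is at least $\tau$ if all $v+\beta e_k$ lie in $A$.
By Lemma~\ref{lem:corners},
\begin{align*}
\nu\left(\omega(P) \ge \tau\right) \ge c\left(\tfrac{\delta}{2M},M\right)\frac{q^M}{M^3}\,p,
\end{align*}
which is at least $p/\delta^2$ for large $q$.

Second, let $\tau \le 0$.
By \eqref{eq:seen}, the function $\omega$ vanishes on at least half of $\mathcal{X}$.
Thus, its zero set has density at least $1/4$ in at least one third of the cosets of $\{(e_2-e_1)v^\top : v \in \mathbb{F}_q^M\}$.
By Lemma~\ref{lem:corners}, we have $\nu(\omega(P) = 0) \ge c(1/4,M)/(3M^2)$.
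This exceeds $p/\delta^2$ for large $q$, because $p \to 0$.
Hence, \eqref{eq:mask} holds.

If the hypothesis of \eqref{eq:mask} holds, then $p \le \delta\,\pi(\omega(P) \ge \tau)$.
If it fails, then $\pi(x \in P,\ \omega(P) \ge \tau) \le 2\delta p$.
In both cases,
\begin{align}\label{eq:onelabel}
\pi\left(x \in P,\ \omega(P) \ge \tau\right) \le 2\delta p+\delta\,\pi\left(\omega(P) \ge \tau\right).
\end{align}

\emph{Summing over the labels.}
Fix $l$.
Condition on the test entry, the training feature vectors, the other labels, and the randomness of the rule.
Then $P_l$ still has distribution $\pi$.
The rule returns $l$ exactly when $\omega(P_l) \ge \tau_l$, where $\omega(z)$ is the sum of $W_{il}$ over the training entries equal to $z$.

If the test entry is a matrix that is not in the training dataset, then \eqref{eq:onelabel} applies.
If it is a matrix in the training dataset, then we use the bound $p$; this event has probability at most $n/(ML)$.
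The test entry is a matrix with probability $|\mathcal{X}|/(ML) = 1/(pL)$.
Therefore,
\begin{align*}
\sum_{l=1}^L\Prob{\bm{X} \in P_l,\ l \in \hat{Y}}
\le \frac{np}{M}+2\delta+\delta\,\mathbb{E}|\hat{Y}|
\le \frac{2m}{M}+(K+2)\delta \le \epsilon.
\end{align*}
This is an average over the random labels, so the bound holds for some fixed choice of them.
\end{proof}

\end{document}
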